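# The settling time of simulated annealing with averaged estimates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Constant temperature simulated annealing can minimize a noisy objective on a finite set by reporting the state with the best running average. We study the number of iterations after which this report stays correct. The main obstacle is that the same observations steer the search and produce the misleading averages. For independent simulation runs and a fixed batch size, we prove that this dependence can be removed. The cost is a change of order $\kappa(\sqrt{r\log(|S|r)}+\log(|S|r))$ in the number $r$ of batches that a state needs, plus one hitting time. Here $S$ is the feasible set and $\kappa$ is a local parameter of the search. This comparison needs neither reversibility nor a moment condition. For a reversible search we then obtain a formula with an explicit error bound. Suppose also that the noise is normal, the minimizer is unique and the signal-to-noise ratios are bounded. Then, whenever the error bound is of lower order, the settling time is asymptotic to the squared expected maximum of a Gaussian free field plus independent white noise.

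**Keywords:** Cover Times; Decoupling; Gaussian Free Field; Simulated Annealing; Simulation Optimization.

## INTRODUCTION

Consider the problem

$$\min_{x\in S} f(x),\qquad f(x)=E\,Y(x), \tag{1}$$

where $S$ is finite and the only access to $f$ is through simulated values of $Y(x)$.

Gelfand and Mitter (1989) and Gutjahr and Pflug (1996) proved that simulated annealing (SA) solves (1) if the noise is reduced quickly enough during cooling. Bouttier and Gavra (2019) and Shah (2020) gave rates for noisy annealing. Alrefaei and Andradóttir (1999) dispensed with both cooling and growing samples by reporting the state with the best running average, an estimator studied by Andradóttir (1999). Alkhamis (2006) added a significance test to the acceptance step, proved almost sure convergence, and observed faster convergence on small examples. He left larger instances for future work.

These convergence proofs for the best average use only the fact that every state is simulated infinitely often. They do not say how the running time depends on the neighborhoods, the noise or the acceptance rule. An answer must account for the reuse of data, because a run of favorable observations at a state changes both its average and the route of the search. Eckman and Henderson (2018) showed that reusing search data can invalidate the guarantees of ranking and selection procedures.

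The closest quantitative results concern random walks without observations. Ding, Lee and Peres (2012) determined the cover time of a reversible chain, up to constants, from its Gaussian free field. Ding (2014) and Zhai (2018) obtained the sharp constant when hitting times are of lower order. Chan, Ding and Li (2021) estimated the time needed to visit every state a prescribed number of times. In all of these works the required numbers of visits are fixed in advance. In our problem they are last exit times of the observations that drive the chain.

In this paper we prove three results.

1. Theorem 3.1 compares the algorithm with a search that is independent of the recorded observations. It holds for directed neighborhoods, general acceptance rules and arbitrary noise, and it loses no multiplicative constant. This is the main new tool.
2. Theorem 4.1 converts the comparison into a free field formula when the search is reversible. It applies to the settling time for any noise with finite variances.
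3. Theorem 4.2 treats a reversible search with normal noise, a unique minimizer $o$ and bounded signal-to-noise ratios. Up to an explicit error, the settling time is
$$\Big(E\max_{x\ne o}\Big[\eta_x+\frac{\sigma_x\,g_x}{\Delta_x\sqrt{L\mu_x}}\Big]\Big)^2 .$$
Here $\eta$ is the free field of the search, the $g_x$ are independent standard normal variables, and $L$ is the batch size. The quantities $\sigma_x$, $\Delta_x$ and $\mu_x$ are the noise level, optimality gap and sampling frequency of $x$.

The second section describes the algorithm. The third proves the comparison, and the fourth derives the formulas. The fifth evaluates two examples, one of which gives the asymptotic benefit of the significance test. The last section states the limits of the results.

## SIMULATED ANNEALING WITH A TABLE OF AVERAGES

**Assumption 2.1:** We have $2\le |S|<\infty$. Each $i$ has a neighborhood $N(i)\subset S\setminus\{i\}$, and the resulting directed graph is strongly connected. Put $G_{ij}=1/|N(i)|$ for $j\in N(i)$, and $G_{ij}=0$ otherwise.

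Two states are *adjacent* if either is a neighbor of the other.

**Assumption 2.2:** A *batch* at $x$ consists of $L$ independent copies of $Y(x)$, with $L$ fixed. The batches $B_{x,n}$, for $x\in S$ and $n\ge1$, are independent of one another and of the random numbers used by the algorithm.

**Algorithm**

*Step 1.* Set $X_0=x_0$ and $k=0$.

*Step 2.* Given $X_k=i$, draw a candidate $Z_k=j$ with probability $G_{ij}$.

*Step 3.* Take the next unused batch at $i$ and the next unused batch at $j$. Update the running averages of both states.

*Step 4.* Set $X_{k+1}=j$ with a probability that is a fixed measurable function of $i$, $j$ and these two batches. Otherwise set $X_{k+1}=i$.

*Step 5.* Increase $k$ by one. Let $X_k^*$ have the smallest running average among the states simulated so far. Return to Step 2.

We require only that the probability in Step 4 have positive mean whenever $j\in N(i)$. Then $(X_k)$ is an irreducible Markov chain. The rule of Alkhamis (2006) is

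$$\exp\big(-[\bar D-t\hat\sigma]^+/T\big). \tag{2}$$

In (2), $\bar D$ is the batch mean at $j$ minus that at $i$, $\hat\sigma$ is its estimated standard error, $t\ge0$ is a critical value, and $T$ is the temperature.

**Definition 2.1:** Let $n_k(x)$ be the number of batches taken at $x$ in iterations $0,\dots,k-1$. For a vector $r$ of nonnegative integers, the *filling time* is

$$F(r)=\max_x F_x(r_x),\qquad F_x(n)=\min\{k:n_k(x)\ge n\}.$$

We write $\tilde F$ for the filling time of an independent run from $x_0$ that uses its own batches.

**Definition 2.2:** A *local requirement* is a random vector $R$ of nonnegative integers in which each $R_x$ is a measurable function of the whole sequence $(B_{x,n})_{n\ge1}$. It need not be a stopping time.

**Definition 2.3:** Let $H_z=\min\{k\ge0:X_k=z\}$ and $h=1+\max_{y,z}E_yH_z$. Let $\kappa$ be the least positive integer such that

$$E_y\,n_{H_z}(x)\le\kappa$$

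for all $x$ and $y$, and all $z$ equal or adjacent to $x$.

Suppose that neighborhoods are symmetric and of size at most $d$, and that mean acceptance probabilities are at least $q_0$. Then $\kappa\le\lceil 2d/q_0^2\rceil$, whatever the size of $S$. Indeed, a proposal of $x$ is accepted with probability at least $q_0$, and an iteration at $x$ moves to a given neighbor with probability at least $q_0/d$.

We use two standard consequences of the Markov property. Let $J$ count either iterations or batches at a fixed state, up to a hitting time. If $E(1+J)\le b$ from every start, then Kac's moment bound gives

$$E(1+J)^p\le p!\,b^p . \tag{3}$$

Next, Markov's inequality and restarting give $P_y(n_{H_z}(x)\ge2\kappa l)\le2^{-l}$ for the triples in Definition 2.3. Thus $n_{H_z}(x)$ is stochastically dominated by a variable $\zeta$ with

$$P(\zeta=2\kappa l)=2^{-l}\quad(l\ge1),\qquad E\,e^{\zeta/(4\kappa)}\le e^2 . \tag{4}$$

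We now connect filling times to optimization. Suppose that the means in (1) are finite and that the minimizer $o$ is unique. Put $\Delta_x=f(x)-f(o)$ for $x\neq o$, and $\Delta_o=\min_{x\ne o}\Delta_x$. The *settling time* is

$$\tau=\min\{k\ge1: X_l^*=o\text{ for all } l\ge k\}.$$

Let $\bar Y_x(n)$ be the average of the first $n$ batches at $x$. For a level $y<f(o)+\Delta_o$ and $x\ne o$, put

$$R_x^y=1+\max\{n\geq 1:\bar Y_x(n)\le y\}.$$

Set $R^y_x=0$ if there is no such $n$, and set $R_o^y=0$. For $0<\varepsilon<\Delta_o$, let $O_\varepsilon$ be the least $n\ge1$ such that $|\bar Y_o(l)-f(o)|<\varepsilon$ for all $l\ge n$. These variables are finite by the strong law of large numbers.

**Lemma 2.1.** Almost surely,

$$\tau\le\max\{F(R^{f(o)+\varepsilon}),F_o(O_\varepsilon)\},\qquad F(R^{f(o)-\varepsilon})\le\max\{\tau,F_o(O_\varepsilon)\}.$$

**Proof:** The time $F(R^y)$ is the first from which no nonoptimal state ever has an average at most $y$. From $F_o(O_\varepsilon)$ onward, the average at $o$ lies strictly between $f(o)-\varepsilon$ and $f(o)+\varepsilon$. Both inequalities follow. ∎

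Throughout, $C$ denotes a universal constant that may change from line to line.

## SEPARATING THE SEARCH FROM THE ESTIMATES

The proof of the comparison has two ingredients. The first makes the batches at a state independent of its requirement by replacing a few of them. The second shows that one replacement can be paid for by changing the requirement at that state alone.

### Replacing a few batches

The construction below is a sequential maximal coupling, in the manner of Marton (1986). Fix a state and omit it from the notation. Let $P_B$ be the law of one batch. For each integer $r\ge 0$ define

$$p_n=P(R=r\mid B_1,\dots,B_n),\qquad \lambda_n=p_n/p_{n-1},\qquad I_n^r=1\{U_n\lambda_n>1\}.$$

Here $\lambda_n=1$ if $p_{n-1}=0$, and the $U_n$ are new independent uniform variables. Batch $n$ is *flagged* if $I^R_n=1$.

**Lemma 3.1.** There are variables $B'_n$ with the following properties.

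(a) $B_n'=B_n$ unless batch $n$ is flagged.

(b) Given $R$ and $(B_l,B'_l,U_l)_{l<n}$, the law of $B_n'$ is $P_B$.

(c) For $r\ge1$ and $u>0$,
$$P\Big(R=r,\ \sum_{n\le r}I_n^r\ge u\Big)\le e^{-u^2/(32r)}.$$

**Proof:** Regard $\lambda_n$ as a function of $B_n$. Given $R=r$ and the past, it is the density of $B_n$ with respect to $P_B$. The unflagged part of this law is $\min(\lambda_n,1)P_B$. When there is a flag, draw $B'_n$ from the normalized measure $(1-\lambda_n)^+P_B$. The two parts add up to $P_B$, which proves (a) and (b).

For (c), work without conditioning on $R$. Let $E'$ denote expectation given $(B_l,U_l)_{l<n}$, and put $\delta^2=E'(\sqrt{\lambda_n}-1)^2$. Then $E'\sqrt{\lambda_n}=1-\delta^2/2$. Also $\sqrt\lambda\,(1-1/\lambda)^+\le2|\sqrt\lambda-1|$. Hence, for $0\le\theta\le1$,

$$E'\big[\sqrt{\lambda_n}\,e^{\theta I_n^r}\big]\le1-\delta^2/2+4\theta\delta\le e^{8\theta^2}.$$

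The probability in (c) equals $E[p_r\,1\{\sum_{n\le r} I_n^r\ge u\}]$. Since $p_r\le\sqrt{p_r}\le\prod_{n\le r}\sqrt{\lambda_n}$, it is at most $\exp(8\theta^2r-\theta u)$. We may assume $u\le r$ and take $\theta=u/(16r)$. ∎

We carry out this construction independently at every state.

### Paying for a changed move

A *word* for $x$ is a finite string whose letters are states or the symbol $*$. The letter $z$ is the instruction "be at $z$", and $*$ is the instruction "take a batch at $x$". Instructions must be completed from left to right.

More precisely, start a clock at $c=0$.

- The letter $z$ advances the clock to the first $k\ge c$ with $X_k=z$.
- The letter $*$ advances it to $k+1$, where $k\ge c$ is the first iteration with $x\in\{X_k,Z_k\}$.

The final clock value for the word $w_x$ is denoted $c_x(w_x)$. Deleting a letter cannot increase this value, and starting the clock later cannot decrease it. Note that $c_x(*^r)=F_x(r)$.

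A *list* $w$ consists of one word for each state and an integer timer $m\ge0$. Let $w^{-x}$ be the list with the word for $x$ erased. Define

$$c(w)=\max\{m,\max_xc_x(w_x)\},\qquad \Phi(z,w)=E_z\,c(w),$$

$$\Psi_x(z,w)=\Phi(z,w)-\Phi(z,w^{-x})=E_z\big[c_x(w_x)-c(w^{-x})\big]^+ .$$

When the rest of the list is fixed, we write $\Psi_x(z;w_x)$.

One iteration turns $w$ into a list $\partial w$, as follows. Remove from each word all leading letters equal to $X_0$. Then remove one leading $*$, if present, from each of the words for $X_0$ and $Z_0$. Lower the timer by one if it is positive. The Markov property gives

$$\Phi(z,w)=\chi(z,w)+E_z\Phi(X_1,\partial w), \tag{5}$$

where $\chi(z,w)=0$ if the timer is zero and every letter in the list equals $z$, and $\chi(z,w)=1$ otherwise.

**Lemma 3.2.** Fix the list apart from the word for $x$.

(a) For all $y,z$, we have $\Psi_x(y;zw_x)\ge\Psi_x(z;w_x)$.

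(b) If $z$ is equal or adjacent to $x$, then for all $y$,
$$\Psi_x(y;*^r)\ge E\,\Psi_x\big(z;*^{(r-\zeta)^+}\big).$$

**Proof:** Start from $y$. Let a prime indicate evaluation on the run shifted to time $H_z$. Postponing the other instructions until $H_z$ can only delay them, so

$$c(w^{-x})\le H_z+c'(w^{-x}).$$

For (a), combine this with $c_x(zw_x)=H_z+c'_x(w_x)$. The terms $H_z$ cancel, and the strong Markov property gives the claim.

For (b), let $J=n_{H_z}(x)$. On $\{J<r\}$ we have $c_x(*^r)=H_z+c_x'(*^{r-J})$. The same argument gives $\Psi_x(y;*^r)\ge E\,\Psi_x(z;*^{(r-J)^+})$, because the empty word contributes zero. Finally, $J$ is stochastically dominated by $\zeta$. ∎

### The comparison theorem

For $r\ge1$ put

$$e(r)=\Big\lceil340\,\kappa\Big(\sqrt{r\log(|S|r)}+\log(|S|r)\Big)\Big\rceil,\qquad \overline r=r+e(r),\qquad \underline r=\max\{1,r-e(r)\}.$$

Put $\overline 0=\underline 0=0$. These operations act on vectors coordinatewise.

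**Theorem 3.1.** Under Assumptions 2.1 and 2.2, every local requirement $R$ and every integer $m\ge0$ satisfy

$$E\max\{\tilde F(\underline R),m\}-h\;\le\;E\max\{F(R),m\}\;\le\;E\max\{\tilde F(\overline R),m\}+h .$$

Infinite expectations are allowed.

**Proof:** We maintain a list $w_k$ alongside the actual run, starting with timer $m$. In an iteration with $(X_k,Z_k)=(i,j)$, we first apply $\partial$. Then, for each $x\in\{i,j\}$ whose current batch is flagged, we edit the word for $x$. There are two schemes.

- *Upper scheme.* The initial word for $x$ is $*^{\overline R_x}$. An edit deletes $\zeta$ letters, or all letters if fewer remain. Each edit uses a new independent copy of $\zeta$.
- *Lower scheme.* The initial word is $*^{\underline R_x}$. An edit puts the two letters $ij$ in front of the word, unless the word is empty. After the edits, the word is erased if $n_{k+1}(x)=R_x$.

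In both schemes, the word for $x$ depends only on the incumbents and candidates so far and on the random variables belonging to $x$. In particular, it depends on the variables of any other state only through the batches already used there.

*One iteration.* Generate the decision in Step 4 with a uniform variable. Using that same variable, define three possible next states:

- $z_0=X_{k+1}$ uses the two actual batches;
- $z_1$ uses the replacement batch at $i$ and the actual batch at $j$;
- $z_2$ uses both replacement batches.

Let $w=\partial w_k$. Let $w^j$ be this list after the possible edit at $j$, and let $w^{ij}$ be the list after both possible edits. We claim that in the upper scheme

$$E\Phi(z_0,w^{ij})\le E\Phi(z_1,w^j)\le E\Phi(z_2,w), \tag{6}$$

and that in the lower scheme both inequalities are reversed.

For the first inequality, write

$$\Phi(z_0,w^{ij})=\Phi\big(z_0,(w^j)^{-i}\big)+\Psi_i(z_0,w^{ij}).$$

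Fix the values of $i$, $j$ and $n_k(i)=n$. Condition on the first $n$ actual batches at $i$, on all variables of the other states, and on the random numbers of the algorithm. This information determines whether the fixed values occur. If they do, it also determines $(w^j)^{-i}$.

Given this information, $B_{i,n+1}$ has the batch law of $i$. By Lemma 3.1(b), so does $B'_{i,n+1}$. Therefore

$$E\Phi\big(z_0,(w^j)^{-i}\big)=E\Phi\big(z_1,(w^j)^{-i}\big).$$

It remains to compare the terms $\Psi_i$. Without a flag at $i$ they are identical. With a flag, recall that $z_0,z_1\in\{i,j\}$.

In the upper scheme, average over the new copy of $\zeta$ and apply Lemma 3.2(b) with $y=z_1$ and $z=z_0$. In the lower scheme, both terms vanish if $w_i$ is empty. Otherwise, deleting a letter and applying Lemma 3.2(a) gives

$$\Psi_i(z_0;ijw_i)\ge\Psi_i(z_0;z_1w_i)\ge\Psi_i(z_1;w_i).$$

This proves the first inequality in (6) and its reversal. The second is proved in the same way at $j$. There the conditioning includes all variables of $i$, and so includes its replacement batch.

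Now condition instead on all requirements and on all variables used before iteration $k$, including earlier replacements and edits. This determines $(X_k,w_k)$. By Lemma 3.1(b) and independence between states, $(Z_k,z_2)$ has the law of an ordinary iteration from $X_k$. Hence (5) gives

$$E\Phi(z_2,w)+E\chi(X_k,w_k)=E\Phi(X_k,w_k). \tag{7}$$

*The size of the edits.* For $r\ge1$, put $\ell=6\log(|S|r)$ and $u=\sqrt{32r\ell}$. By Lemma 3.1(c), the event that $R_x=r$ and at least $u$ of the first $r$ batches are flagged has probability at most $e^{-\ell}$. Moreover, $e(r)\ge4\kappa(6u+\ell)$. So (4) shows that independent copies of $\zeta$ satisfy

$$P\big(\zeta_1+\dots+\zeta_{\lfloor3u\rfloor}>e(r)\big)\le e^{-\ell}. \tag{8}$$

*Upper bound.* Summing (6) and (7) over $k$ gives

$$E\sum_k\chi(X_k,w_k)\le E\Phi(x_0,w_0)=E\max\{\tilde F(\overline R),m\}.$$

Let $A_{x,r}$ be the event that $R_x=r$ and the edits during the first $r$ batches at $x$ delete more than $e(r)$ letters. The preceding estimates give $P(A_{x,r})\le2(|S|r)^{-6}$. Outside these events, the word for $x$ is nonempty as long as $n_k(x)<R_x$. Consequently,

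$$\max\{F(R),m\}\le\sum_k\chi(X_k,w_k)+\sum_{x}\sum_{r\ge1}F_x(r)1_{A_{x,r}}.$$

By (3), $\|F_x(r)\|_2\le\sqrt2\,rh$. The Cauchy–Schwarz inequality bounds the expectation of the double sum by $2h|S|^{-2}\sum_r r^{-2}<h$. This proves the upper bound.

*Lower bound.* We may assume $EF(R)<\infty$. Then $ER_x<\infty$ for every $x$. Let $A_{x,r}$ now be the event that $R_x=r$ and a nonempty word for $x$ is erased. We show again that $P(A_{x,r})\le2(|S|r)^{-6}$.

If $\underline r=1$, the first batch empties the word, so the event cannot occur. Otherwise, erasure requires that more than $e(r)$ of the first $r$ batches fail to remove a $*$. Such a batch is taken while a state letter heads the word.

Call a maximal period during which a particular state letter heads the word a *spell*. An edit adds two letters and interrupts at most one spell. It therefore accounts for at most three spells.

For fixed $r$, run the bookkeeping at $x$ with initial word $*^{\underline r}$ and flags $I_n^r$, whatever the value of $R_x$. On $\{R_x=r\}$ this agrees with the lower scheme. These flags depend only on batches already used and on independent uniforms, so the search remains Markov when they are added to its history.

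A spell with letter $z$ ends no later than the next visit to $z$, and $z$ is equal or adjacent to $x$. Thus, given the past, the number of batches at $x$ during each spell is dominated by $\zeta$. The flag estimate and (8) give the claimed bound on $P(A_{x,r})$.

The word for $x$ never has more than $3R_x$ letters. Erasing it lowers $\Phi$ by at most $3R_xh$. The total expected loss from erasures is therefore at most

$$\sum_{x}\sum_{r\ge1}6rh(|S|r)^{-6}<h .$$

From time $\max\{F(R),m\}$ onward, all words are empty and the timer is zero. Since $\Phi(X_k,w_k)\le m+3h\sum_xR_x$, dominated convergence gives $E\Phi(X_k,w_k)\to0$. Summing the reversed form of (6) together with (7) now yields

$$E\max\{\tilde F(\underline R),m\}-h\le E\sum_k\chi(X_k,w_k)\le E\max\{F(R),m\}.$$

This completes the proof. ∎

## THE SETTLING TIME OF A REVERSIBLE SEARCH

**Assumption 4.1:** The chain $(X_k)$ is reversible.

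With symmetric neighborhoods, this holds in each of the following cases.

- The neighborhood graph is a tree.
- Rule (2) is used, and the law of $Y(x)$ depends only on an integer level that changes by at most one between neighbors. A cycle then crosses between two consecutive levels equally often in each direction, so Kolmogorov's criterion applies.
- The noise is normal with known variances, and the penalty rule of Ceperley and Dewing (1999) is used.

Let $\nu$ be the stationary distribution. The long-run number of batches at $x$ per iteration is

$$\mu_x=\nu_x+\sum_i\nu_iG_{ix}\le1 .$$

Put $\mu_*=\min_x\mu_x$. The mean return time formula gives $1/\mu_*\le h$. Define also

$$\Lambda(u)=\kappa^2\mu_*^{-1}\log(|S|+u).$$

Let $\eta$ be the centered Gaussian vector with

$$\eta_{x_0}=0,\qquad E(\eta_x-\eta_y)^2=\tfrac12(E_xH_y+E_yH_x).$$

This is the Gaussian free field of the chain, divided by $\sqrt2$. Its variances are at most $h$. For a deterministic vector $r$ put

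$$M(r)=E\max_{x:\,r_x\ge1}\Big(\eta_x+\sqrt{r_x/\mu_x}\Big),\qquad M(0)=0 .$$

Let $\Xi$ be the largest value of $|\eta_x-\eta_y|$ over adjacent pairs. By the renewal reward theorem, the expected number of batches at $x$ in a round trip between $x$ and $y$ is $\mu_x(E_xH_y+E_yH_x)$. For adjacent states this is at most $2\kappa$. A union bound therefore gives

$$P\big(\Xi>Cu\sqrt{\Lambda(0)}\big)\le Ce^{-u^2}\qquad(u\ge1). \tag{9}$$

Give each iteration an independent exponential duration of mean one. The *local time* at $x$ is the time spent with incumbent $x$, divided by $\nu_x$. Let $\ell_x(s)$ be its value when the local time at $x_0$ reaches $s$. We use two published facts, valid for every $s>0$.

**Fact A** (Eisenbaum *et al.* 2000). If $\eta$ is independent of the run, then $(\ell_x(s)+\eta_x^2)_x$ has the same law as $((\eta_x+\sqrt s)^2)_x$.

**Fact B** (Zhai 2018; see also Lupu 2016). The vector $(\sqrt{\ell_x(s)})_x$ is stochastically dominated by $((\eta_x+\sqrt s)^+)_x$.

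The next lemma adapts the cover time arguments of Ding, Lee and Peres (2012) and Zhai (2018) to prescribed numbers of batches.

**Lemma 4.1.** Under Assumptions 2.1, 2.2 and 4.1, every deterministic $r$ satisfies

$$\big\|\sqrt{F(r)}-M(r)\big\|_2\le C\sqrt{h+\Lambda(0)} .$$

**Proof:** We may assume that $A=\{x:r_x\ge1\}$ is nonempty. Fix $u\ge1$.

*Changing clocks.* Suppose that $Q$ is a compound Poisson process with positive jumps and $EQ(s)=s$. Suppose also that the $p$th moment of its Lévy measure is at most $p!\,b^{p-1}$ for $p\ge2$. Bernstein's inequality then gives

$$P\big(|\sqrt{Q(s)}-\sqrt s|>Cu\sqrt b\big)\le2e^{-u^2}. \tag{10}$$

Let $K(s)$ be the index of the iteration during which the local time at $x_0$ passes $s$. It is compound Poisson, with rate $\nu_{x_0}$ and return times as jumps.

Let $Q_x(s)$ count the batches at $x$ before the iteration during which the local time at $x$ passes $s$. It is the sum of an initial term dominated by $\zeta$ and a compound Poisson process with rate $\nu_x$ and mean jump $\mu_x/\nu_x$.

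For either kind of jump $J$, we have $J^p\le p\sum_{l=1}^J(1+J-l)^{p-1}$. The Markov property and (3) give $EJ^p\le p!\,b^{p-1}EJ$, with $b=h$ for $K$ and $b=1+\kappa$ for $Q_x$. So (10) applies to $K$ with parameter $h$. It applies to the compound Poisson part of $Q_x/\mu_x$ with parameter $2\kappa/\mu_x$.

Put $\epsilon=Cu\sqrt{\Lambda(0)}$ and $b_x^\pm=\sqrt{r_x/\mu_x}\pm\epsilon$. For a large enough constant in $\epsilon$, a union bound shows that with probability at least $1-Ce^{-u^2}$, every $x\in A$ satisfies

$$Q_x\big((b_x^+)^2\big)\ge r_x,\qquad\text{and}\qquad Q_x\big((b_x^-)^2\big)<r_x\ \text{ if } b_x^->0 . \tag{11}$$

*Upper tail.* Take $\sqrt s=M(r)+\epsilon+2\sqrt h+u\sqrt{2h}$. If some $x\in A$ has $\sqrt{\ell_x(s)}\le b_x^+$, select one such state using the run alone. An independent field satisfies $|\eta_x|\le2\sqrt h$ at that state with probability at least $3/4$. Fact A, the symmetry of $\eta$ and Gaussian concentration give

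$$\tfrac34P\big(\exists x\in A:\sqrt{\ell_x(s)}\le b_x^+\big)\le P\big(\exists x\in A:\eta_x+\sqrt s\le b_x^++2\sqrt h\big)\le e^{-u^2}.$$

If there is no such state and (11) holds, then $F(r)\le K(s)$.

*Lower tail.* Enlarge the constant in $\epsilon$, if necessary, so that (9) bounds $P(\Xi>\epsilon)$. Take $\sqrt s=M(r)-2\epsilon-u\sqrt{2h}$. There is nothing to prove unless this number is positive.

Suppose that $F(r)\le K(s)$ and that (11) holds. Then $\sqrt{\ell_x(s)}>b_x^-$ for each $x\in A$ with $b_x^->0$. Every other $x\in A$ has received a batch, so some state equal or adjacent to it has positive local time.

These conditions form an increasing event in $\ell(s)$. By Fact B, its probability is at most

$$P\big(\eta_x+\sqrt s+\Xi>b_x^-\text{ for all }x\in A\big)\le Ce^{-u^2}.$$

Combining both tails with (10) for $K$, we obtain

$$P\big(|\sqrt{F(r)}-M(r)|>Cu\sqrt{h+\Lambda(0)}\big)\le Ce^{-u^2}.$$

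Integration in $u$ proves the lemma. ∎

**Theorem 4.1.** Suppose that Assumptions 2.1, 2.2 and 4.1 hold, and let $R$ be a local requirement with finite means. Then for every real $m\ge0$,

$$\Big|\sqrt{E\max\{F(R),m\}}-\sqrt{E\max\{M(R)^2,m\}}\Big|\le C\sqrt{h+\Lambda\big(E[M(R)^2]\big)} .$$

**Proof:** For $r\ge1$, consider separately the cases $r\ge\log(|S|r)$ and $r<\log(|S|r)$. In both, $\sqrt{\overline r}$ and $\sqrt{\underline r}$ are within $C\kappa\sqrt{\log(|S|r)}$ of $\sqrt r$.

The vectors $R$, $\overline R$ and $\underline R$ have the same support, and $\max_xR_x\le M(R)^2$. By Jensen's inequality, $M(\overline R)$ and $M(\underline R)$ are therefore within $C\sqrt{\Lambda(E[M(R)^2])}$ of $M(R)$ in $L^2$.

Apply Lemma 4.1 to $\tilde F$, conditionally on $R$. The result follows from Theorem 3.1 and the triangle inequality in $L^2$. Rounding $m$ to an integer changes an expectation by at most $1\le h$. ∎

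Last exit times in the strong law have finite mean when the variance is finite (Chow and Lai 1975). So Lemma 2.1 and Theorem 4.1 bound the expected settling time from both sides for any noise with finite variances. For normal noise, the last exit times can be eliminated from the answer.

**Theorem 4.2.** Suppose that Assumptions 2.1, 2.2 and 4.1 hold and that the minimizer $o$ is unique. Let $Y(x)$ be normal with variance $\sigma_x^2>0$, and suppose that $\sqrt L\,\Delta_x/\sigma_x\le\alpha$ for all $x\ne o$. Let $g_x$ be standard normal variables, independent of one another and of $\eta$. Define

$$v_x=\frac{\sigma_x}{\Delta_x\sqrt{L\mu_x}},\qquad \Gamma=E\max_{x\ne o}(\eta_x+v_xg_x),\qquad \rho^2=h+\Lambda(\Gamma^2)+\max_{x\in S}v_x^2 .$$

If $\rho\le\Gamma/4$, then

$$E\Big|\frac{\tau}{\Gamma^2}-1\Big|\le C_\alpha\sqrt{\rho/\Gamma},$$

where $C_\alpha$ depends only on $\alpha$. In particular, $\tau/\Gamma^2\to1$ in mean along any sequence of such problems with bounded $\alpha$ and $\rho/\Gamma\to0$.

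**Proof:** Put $\theta=\sqrt{\rho/\Gamma}\le1/2$ and $\varepsilon=\theta\Delta_o$. Write $a_x=\sqrt L\,\Delta_x/\sigma_x$.

*Upper bound.* Embed the standardized partial sums of the batch means at each state in a Brownian motion. By time inversion, the last zero of standard Brownian motion with drift $a>0$ has the law of $g^2/a^2$. We can therefore couple $R=R^{f(o)+\varepsilon}$ with the $g_x$ so that

$$\sqrt{R_x/\mu_x}\le\frac{v_x|g_x|}{1-\theta}+\rho .$$

By the Sudakov–Fernique inequality, each of the two maxima $\max_{x\ne o}(\eta_x\pm v_xg_x/(1-\theta))$ has mean at most $\Gamma/(1-\theta)$. By Gaussian concentration, each has standard deviation at most $C\rho$. It follows that $\|\max\{M(R),\Gamma\}\|_2\le(1+C\theta)\Gamma$. Theorem 4.1 gives

$$E\max\{F(R^{f(o)+\varepsilon}),\Gamma^2\}\le(1+C\theta)\Gamma^2 . \tag{12}$$

The same embedding gives

$$EO_\varepsilon/\mu_o\le1/\mu_o+2v_o^2/\theta^2\le3\theta^2\Gamma^2 .$$

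Applying Theorem 4.1 to the requirement supported at $o$, we obtain

$$EF_o(O_\varepsilon)\le C\theta^2\Gamma^2 . \tag{13}$$

*Lower bound.* Now let $R=R^{f(o)-\varepsilon}$. Considering only the average of the first $n$ batches shows that

$$P(R_x>n)\ge P\big(g_x>(1+\theta)a_x\sqrt n\big)\qquad(x\neq o,\ n\ge1).$$

Put $A=\{x\ne o:g_x>(1+\theta)a_x\}$. By quantile coupling, we may assume that $\sqrt{R_x/\mu_x}\ge v_xg_x/(1+\theta)$ on $A$. Hence $EM(R)\ge EW$, where

$$W=\max_{x\in A}\Big(\eta_x+\frac{v_xg_x}{1+\theta}\Big),$$

and $W=0$ if $A$ is empty.

Let $J$ be the graph distance from the maximizer of $\eta$ to $A$, with $J=|S|$ if $A$ is empty. Then $\max_x\eta_x\le W+J\Xi$. For nonoptimal $x\notin A$, we have $v_xg_x/(1+\theta)\le\mu_x^{-1/2}\le\rho$. Consequently,

$$\max_{x\ne o}\Big(\eta_x+\frac{v_xg_x}{1+\theta}\Big)\le W+J\Xi+\rho . \tag{14}$$

Nonoptimal states belong to $A$ independently, each with probability at least $p=P(g>3\alpha/2)$. A ball of radius $l<|S|$ contains at least $l$ nonoptimal states. Thus $E[J\mid\eta]\le1/p$.

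By the Sudakov–Fernique inequality, the left side of (14) has mean at least $\Gamma/(1+\theta)$. Together with (9), this gives $EM(R)\ge(1-C_\alpha\theta)\Gamma$. Also $E[M(R)^2]\le C\Gamma^2$, because $R\le R^{f(o)+\varepsilon}$. Theorem 4.1 now yields

$$EF(R^{f(o)-\varepsilon})\ge(1-C_\alpha\theta)\Gamma^2 . \tag{15}$$

Lemma 2.1, (12), (13) and (15) imply

$$E\max\{\tau,\Gamma^2\}\le(1+C\theta)\Gamma^2,\qquad E\tau\ge(1-C_\alpha\theta)\Gamma^2 .$$

The identity $|\tau-\Gamma^2|=2\max\{\tau,\Gamma^2\}-\tau-\Gamma^2$ completes the proof. ∎

## EXAMPLES

Both examples are analytical. They use rule (2) with fixed $L\ge2$, $T$ and $t$, and normal noise of fixed variance $\sigma^2$. All nonoptimal states have the same gap $\Delta$, and $\Delta\to0$ at an arbitrary rate as $n=|S|\to\infty$. There are only two levels, so the search is reversible.

Let $q$ be the mean acceptance probability between two nonoptimal states. All mean acceptance probabilities tend to $q$. Write

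$$a=E\max_x\eta_x,\qquad b=E\max_{x\ne o}v_xg_x .$$

Then $a^2$ represents the cost of exploration alone, and $b^2$ the cost of estimation alone.

### A grid with two parameters

Let $S$ be a square grid with periodic boundary and four neighbors per state. Then $\kappa=O(1)$, $h=O(n\log n)$ and $\mu_x\sim2/n$. Hence $v_x^2\sim v^2:=\sigma^2n/(2L\Delta^2)$.

Each edge has conductance asymptotic to $q/(4n)$. The standard resistance estimate for the square lattice gives

$$\max_{x,y}E(\eta_x-\eta_y)^2\sim2d^2,\qquad d^2:=\frac{n\log n}{2\pi q}.$$

The theorem of Bolthausen, Deuschel and Giacomin (2001) states, in this normalization, that the free field on a square with zero boundary values has expected maximum asymptotic to $\sqrt{2d^2\log n}$. Wiring a boundary lowers resistances. Hence $a^2\ge(2-o(1))d^2\log n$.

The squared increments of $\eta+vg$ are at most $(2+o(1))(d^2+v^2)$. They are also at least $(1-o(1))(1+v^2/d^2)$ times those of $\eta$. Two applications of the Sudakov–Fernique inequality give $\Gamma^2\sim2(d^2+v^2)\log n$. Thus $\rho/\Gamma\to0$, and Theorem 4.2 gives

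$$\tau\sim a^2+b^2\sim n\log n\Big(\frac{\log n}{\pi q}+\frac{\sigma^2}{L\Delta^2}\Big), \tag{16}$$

in the sense that the ratio tends to one in mean.

The temperature and the critical value enter (16) only through $q$. This probability increases with $t$, and by symmetry it is at least $1/2$ when $t=0$. On this problem, the significance test therefore shortens exploration by a factor of at most two. It has no first-order effect when $\Delta^2\log n\to0$.

### Regions joined by narrow passages

Take a three-dimensional periodic cubic grid with $m$ states, containing $o$, and put $k=\lceil\log m\rceil$. Attach $k$ further copies of this grid, each by its own path of length $k^2$ from a distinct central state. Then $\kappa=O(1)$ and $h=O(nk^2)$.

The increments of $\eta$ along the paths form $k$ independent Gaussian random walks, whose terminal variances are asymptotically equal and of order $nk^2$. Resistances inside a three-dimensional grid are bounded, so fluctuations inside the grids contribute only $O(\sqrt{nk})$ to the expected maximum. It follows that $a^2$ has order $nk^2\log k$, and that $a$ is attained asymptotically at the $k$ outer endpoints. The value $b$ is attained asymptotically inside any one grid, because $\log m\sim\log n$.

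Choose the outer grid whose endpoint has the largest $\eta$. Within it, choose the state with the largest $v_xg_x$. The field increments inside that grid are independent of both choices, so $\Gamma\ge(1-o(1))(a+b)$. The bound $\Gamma\le a+b$ always holds. Again $\rho/\Gamma\to0$, and hence

$$\tau\sim(a+b)^2 .$$

Comparison with (16) shows that the separate costs of exploration and estimation do not determine the leading constant. It depends on the joint maximum in Theorem 4.2.

## CONCLUSION

With independent runs and a fixed batch size, the reuse of search data can be accounted for by a local change in the number of batches that each state needs. This holds for every search covered by Assumptions 2.1 and 2.2. For a reversible search it leads to a free field formula for the settling time.

The results have two main limits. Without reversibility, we prove the comparison but no closed formula. With reversibility, Theorem 4.2 identifies the leading constant only when $\rho=o(\Gamma)$. This excludes problems dominated by a single hitting time or a single close competitor. It also excludes problems that settle after about $\log|S|$ batches per state, where our correction for the reuse of data is as large as the main term.
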